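# Primal–Dual Splitting for Coupled Variational Systems without Primal–Dual Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Vũ's convergence theorem for coupled primal–dual monotone inclusions assumes that the system has a solution. We remove this assumption when the set-valued operators are subdifferentials, the dual coupling is a gradient, and the metrics have bounded variation. The primal coupling may be any cocoercive operator. Multipliers need not exist, and the constraints may be inconsistent, provided that a smallest shift restoring feasibility exists. Under the usual step size condition and summability conditions on the perturbations, we prove that, if the primal iterates are bounded, all their weak cluster points solve the shifted primal problem. No averaging is used. Boundedness holds under a coercivity condition and, in finite dimension, whenever the solution set is nonempty and bounded. Bounded primal iterates converge weakly if the solution is unique or if the shifted problem has a multiplier. An example in the plane shows that convergence can fail otherwise.

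**Keywords** coupled system · monotone inclusion · primal–dual algorithm · cocoercivity · qualification condition · inconsistent problem · last iterate

**Mathematics Subject Classification** 47H05 · 49M29 · 49M27 · 90C25

## 1 Introduction

Primal–dual splitting methods [2–4] solve composite problems by activating each operator separately. Building on the variable metric forward–backward method [5], Vũ [1] extended them to systems with cocoercive couplings in both the primal and the dual variables. His main result [1, Theorem 3.1] gives weak convergence when the set $\Omega$ of primal–dual solutions is nonempty. Later work has enlarged the step sizes [6, 7] and developed the choice of the metrics [8], under the same existence assumption.

This assumption can fail in two ways. The primal problem may have a solution but no multiplier, as happens when one projects onto the intersection of two tangent discs. The constraints may also be inconsistent. In either case the iteration has no fixed point, and the Fejér argument of [1] is unavailable.

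Several results are known in this situation. The direction in which the iterates escape is described by Pazy's theorem [9]; see [10, 11] for the Chambolle–Pock method. Bauschke and Moursi [12] prove weak convergence of the Douglas–Rachford shadow sequence for inconsistent minimization problems, assuming that a shifted problem has a primal–dual solution. Without multipliers, Ryu, Liu and Yin [13] show under strong duality that the Douglas–Rachford objective values approach the optimum on average and along a subsequence. Malitsky [14] treats the *averaged* Chambolle–Pock iterates for linear, possibly inconsistent, constraints. Results on the iterates themselves are classical for the method of multipliers [15], which minimizes an augmented Lagrangian at each step. We know of no such result for the algorithm of [1] in the absence of multipliers, even in the Chambolle–Pock case with constant steps in finite dimension.

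We prove one for systems whose set-valued operators are subdifferentials and whose dual coupling is a gradient, with metrics of bounded variation. The primal coupling need not be a gradient. The difficulty is that the last iterate is optimal only up to the product of the residual and the diverging dual variable. We show that, for error-free iterations with bounded primal part, the residual is $O(n^{-1/2})$ even though there is no fixed point. The dual variable, with its linear drift removed, is $o(n^{1/2})$. The product therefore vanishes.

Section 2 states the problem and collects some convex analysis. Section 3 contains the main theorem. Section 4 applies it to minimization, and Section 5 gives two counterexamples to stronger statements.

## 2 Problem Formulation and Technical Results

### 2.1 Problem Formulation

**Problem 2.1** Let $(\mathcal H_i)_{1\le i\le m}$ and $(\mathcal G_k)_{1\le k\le s}$ be real Hilbert spaces with direct sums $\mathcal H$ and $\mathcal G$. Let $z_i\in\mathcal H_i$, $r_k\in\mathcal G_k$, $f_i\in\Gamma_0(\mathcal H_i)$ and $g_k\in\Gamma_0(\mathcal G_k)$, and let $L=(L_{k,i})\colon\mathcal H\to\mathcal G$ be bounded and linear. Let $\nu_0,\mu_0>0$, and let $C=(C_i)\colon\mathcal H\to\mathcal H$ be $\nu_0$-cocoercive. Let $\psi\colon\mathcal G\to\mathbb R$ be convex and differentiable, with $\mu_0$-cocoercive gradient $S=(S_k)$. Denote by $\Omega$ the possibly empty set of solutions $(x,v)$ to

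$$
z_i-\sum_{k}L_{k,i}^*v_k\in\partial f_i(x_i)+C_ix,\qquad \sum_iL_{k,i}x_i-r_k\in\partial g_k^*(v_k)+S_kv\qquad(\text{all } i,k).\tag{1}
$$

Set

$$
f(x)=\sum_i\big(f_i(x_i)-\langle x_i\mid z_i\rangle\big),\quad g(u)=\sum_kg_k(u_k-r_k),\quad \ell=\psi^*,\quad G=g\,\square\,\ell,
$$

and $D=L(\operatorname{dom}f)-\operatorname{dom}G$. Given a strongly positive self-adjoint bounded operator $V$ on $\mathcal G$, let $e$ minimize $\|\cdot\|_V$ over $\overline D$, and set $\delta=Ve$. Assume that

$$
e\in D.\tag{2}
$$

The problem is to find a point in

$$
\mathcal P=\operatorname{zer}(C+\partial F),\qquad\text{where } F=f+G(L\cdot-e).\tag{3}
$$

System (1) is [1, Problem 2.1] with $A_i=\partial f_i$, $B_k=\partial g_k^*$ and $S=\nabla\psi$. If the constraints are consistent, that is $0\in D$, then $e=\delta=0$ and (2) holds. In general $e$ is the smallest shift that restores feasibility, and (2) says only that $F$ is proper. We also set

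$$
\Omega_e=\{(x,v):\ -Cx-L^*v\in\partial f(x),\ v\in\partial G(Lx-e)\}.
$$

If $\Omega\neq\varnothing$, then $e=0$ and $\Omega_e=\Omega$.

**Notation and background.** We follow [1, 16]. In particular, $\|x\|_M^2=\langle Mx\mid x\rangle$, $J_A=(\mathrm{Id}+A)^{-1}$, and $\mathcal P_\alpha(\mathcal H)$ is the set of self-adjoint bounded operators $U\succcurlyeq\alpha\,\mathrm{Id}$. The operator $C$ is *demiregular* at $\bar x$ if $x_n\rightharpoonup\bar x$ and $Cx_n\to C\bar x$ imply $x_n\to\bar x$.

Since $\psi$ is real-valued, $G=(g^*+\psi)^*\in\Gamma_0(\mathcal G)$, the infimal convolution is attained, and $\partial G^*=\partial g^*+S$ [16, Theorem 15.3, Corollary 16.48]. Moreover, $\ell$ is $\mu_0$-strongly convex [16, Theorem 18.15].

### 2.2 Technical Results

**Lemma 2.1** *The following hold.*

(a) *$\langle\delta\mid w-e\rangle\ge0$ for all $w\in D$. Hence, if $\bar x\in\operatorname{dom}F$, then $\bar x$ minimizes $\langle L^*\delta\mid\cdot\rangle$ on $\operatorname{dom}f$, and $L\bar x-e$ maximizes $\langle\delta\mid\cdot\rangle$ on $\operatorname{dom}G$.*

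(b) *$\mathcal P$ is closed and convex, and $C$ is constant on it. If $\operatorname{dom}f$ is bounded, then $\mathcal P\ne\varnothing$.*

(c) *Let $(\bar x,\bar v)\in\Omega_e$. Then $\bar x\in\mathcal P$ and, for all $x\in\mathcal P$ and $t\ge0$, we have $(x,\bar v+t\delta)\in\Omega_e$ and $S(\bar v+t\delta)=S\bar v$.*

(d) *Let $\operatorname{dom}f$ be bounded, $\bar x\in\mathcal P$ and $\tau>0$. There exists $v^\tau\in\mathcal G$ such that, for all $(x,y)\in\mathcal H\times\mathcal G$,*

$$
f(x)+G(y)+\langle C\bar x\mid x-\bar x\rangle+\langle v^\tau\mid Lx-y-e\rangle\ge F(\bar x)-\tau .
$$

*Proof.* (a): The inequality characterizes the projection $e$. Apply it to $w=Lx-(L\bar x-e)$ and to $w=L\bar x-y$.

(b): The operator $C+\partial F$ is maximally monotone, so its zero set is closed and convex. It is surjective if its domain is bounded [16, Corollary 21.25]. For $x,x'\in\mathcal P$, the monotonicity of $\partial F$ gives $\nu_0\|Cx-Cx'\|^2\le\langle x-x'\mid Cx-Cx'\rangle\le0$.

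(c): Adding the subgradient inequalities for $f$ at $\bar x$ and for $G$ at $L\bar x-e$ gives $\bar x\in\mathcal P$. By (b), each $x\in\mathcal P$ also minimizes $F+\langle C\bar x\mid\cdot\rangle$. Both inequalities are thus equalities at $x$, so $(x,\bar v)\in\Omega_e$. By (a), $\bar v$ can be replaced by $\bar v+t\delta$. Finally, $\partial g^*+S$ takes the value $Lx-e$ at both $\bar v$ and $\bar v+t\delta$, so the argument in (b) gives $S(\bar v+t\delta)=S\bar v$.

(d): Set $\vartheta(w)=\inf_x\{f(x)+G(Lx-w)+\langle C\bar x\mid x-\bar x\rangle\}$. This function is convex, and $\vartheta(e)=F(\bar x)$. The infimum is over a weakly compact ball, so $\vartheta>-\infty$ and $\vartheta$ is lower semicontinuous. By the Fenchel–Moreau theorem, it has a continuous affine minorant with value at least $\vartheta(e)-\tau$ at $e$. Take $-v^\tau$ to be its slope. $\square$

**Remark 2.1** (Truncation) Let $\mathbb B_R$ be the open ball of radius $R$ centered at $0$, and suppose that it meets $\operatorname{dom}F$. Replace $f$ by $f^R=f+\iota_{\overline{\mathbb B}_R}$. The set $D$ shrinks but still contains $e$, so $e$ and $\delta$ are unchanged. On $\mathbb B_R$ we have $\partial f^R=\partial f$, and the new solution set $\mathcal P^R$ satisfies $\mathcal P^R\cap\mathbb B_R=\mathcal P\cap\mathbb B_R$. Neither Lemma 2.1 nor Proposition 3.1 below uses the separability of $f$.

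**Lemma 2.2** (see [16, Lemma 5.31]) *Let $\alpha_{n+1}\le(1+\eta_n)\alpha_n+\gamma_n$ for $n\ge N$, with nonnegative terms and $\sum\eta_n<+\infty$. Then $\alpha_n\le\exp(\sum_j\eta_j)\big(\alpha_N+\sum_{j=N}^{n-1}\gamma_j\big)$. If $\sum\gamma_n<+\infty$, then $(\alpha_n)$ converges.*

## 3 Algorithm and Convergence

The iteration is that of [1, Algorithm 3.1].

**Algorithm 3.1** Let $\alpha>0$, $\varepsilon\in\,]0,1[$, $U_{i,n}\in\mathcal P_\alpha(\mathcal H_i)$ and $V_{k,n}\in\mathcal P_\alpha(\mathcal G_k)$, and fix $(x_0,v_0)\in\mathcal H\times\mathcal G$. For every $n\in\mathbb N$ and all $i,k$, set

$$
\begin{aligned}
p_{i,n}&=J_{U_{i,n}\partial f_i}\Big(x_{i,n}-U_{i,n}\big(\textstyle\sum_kL_{k,i}^*v_{k,n}+C^{(n)}_ix_n+c_{i,n}-z_i\big)\Big)+a_{i,n},\\
q_{k,n}&=J_{V_{k,n}\partial g_k^*}\Big(v_{k,n}+V_{k,n}\big(\textstyle\sum_iL_{k,i}(2p_{i,n}-x_{i,n})-S_k^{(n)}v_n-d_{k,n}-r_k\big)\Big)+b_{k,n},\\
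x_{n+1}&=x_n+\lambda_n(p_n-x_n),\qquad v_{n+1}=v_n+\lambda_n(q_n-v_n).
\end{aligned}\tag{4}
$$

Let $U_n$ and $V_n$ be the block diagonal operators formed by the metrics, and set

$$
\mathbf M_n=\begin{pmatrix}U_n^{-1}&-L^*\\-L&V_n^{-1}\end{pmatrix},\qquad
\Theta=\begin{pmatrix}\nu_0^{-1}\mathrm{Id}&0\\0&\mu_0^{-1}\mathrm{Id}\end{pmatrix},\qquad t_n=\sum_{j<n}\lambda_j .
$$

We require the following.

(a) $\sum_n(\|U_{n+1}-U_n\|+\|V_{n+1}-V_n\|)<+\infty$. The operator $V$ of Problem 2.1 is $\lim V_n$, and $\sum_n\|(V_n-V)e\|<+\infty$.

(b) $\lambda_n\in[\varepsilon,2-\varepsilon]$ and $(2-\lambda_n)\mathbf M_n\succcurlyeq\frac12\Theta+\varepsilon\,\mathrm{Id}$.

(c) For all $x$ and $v$, $\|C^{(n)}x-Cx\|\le\kappa_n(1+\|x\|)$ and $\|S^{(n)}v-Sv\|\le\kappa_n'(1+\|v\|)$, where $\sum_n\kappa_n<+\infty$ and $\sum_n(1+\sqrt n+n\|e\|)\kappa'_n<+\infty$.

(d) The errors $(a_n)$, $(b_n)$, $(c_n)$ and $(d_n)$ are absolutely summable.

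The iteration is *error-free* if these errors vanish and, for all $n$, $C^{(n)}=C$, $S^{(n)}=S$ and $V_ne=Ve$.

**Remark 3.1** We compare these conditions with those of [1].

(a) The vector $e$ is not used by the algorithm. All conditions involving it are void for consistent constraints.

(b) The bounded increasing metrics of [1] have bounded variation if the spaces are finite-dimensional or the block metrics are scalar. In general, neither assumption implies the other.

(c) The step size rule of [1] gives $\lambda_n\le1$ and $\mathbf M_n\succcurlyeq(2\min\{\nu_0,\mu_0\}-\varepsilon)^{-1}\mathrm{Id}$; see [1, (12), (27)]. It therefore implies condition (b), with a smaller $\varepsilon$.

(d) Our condition on $C^{(n)}$ follows from that of [1]. The weight on $\kappa_n'$ is an additional requirement, which accounts for the growth of $v_n$.

**Theorem 3.1** *In Problem 2.1, let $(x_n,v_n)$ be generated by Algorithm 3.1. The following hold, whether or not $\Omega$ is empty.*

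(i) *Suppose that $(x_n)$ is bounded. Then $\mathcal P\neq\varnothing$, and every weak sequential cluster point of $(x_n)$ lies in $\mathcal P$. Moreover, $Cx_n\to C\bar x$ for every $\bar x\in\mathcal P$, and $\|v_n-t_n\delta\|=o(\sqrt n)$.*

(ii) *The sequence $(x_n)$ is bounded in each of the following cases.*

1. *$\mathcal H$ is finite-dimensional, and $\mathcal P$ is nonempty and bounded.*
2. *For some $\bar x\in\mathcal P$ and $\gamma>0$, the following set is bounded:*
$$
W=\Big\{x:\ \|Cx-C\bar x\|\le\gamma,\ \ f(x)+\inf_{\|Lx-e-y\|\le\gamma}G(y)+\langle C\bar x\mid x-\bar x\rangle\le F(\bar x)+\gamma\Big\}.
$$
*This holds if $\mathcal P\ne\varnothing$ and either $f$ is supercoercive or $\|Cx\|\to+\infty$ as $\|x\|\to+\infty$.*
3. *$\Omega_e\ne\varnothing$.*

(iii) *Suppose that $(x_n)$ is bounded and $\mathcal P$ is a singleton, or that $\Omega_e\neq\varnothing$. Then $x_n\rightharpoonup\bar x$ for some $\bar x\in\mathcal P$. If $C$ is demiregular at $\bar x$, then $x_n\to\bar x$. If $C_j$ depends only on $x_j$ and is demiregular at $\bar x_j$, then $x_{j,n}\to\bar x_j$.*

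(iv) *Suppose that the iteration is error-free and that $(x_n)$ is bounded. Set $y_n=L(2p_n-x_n)-V_n^{-1}(q_n-v_n)$. Then*

$$
\|p_n-x_n\|+\|q_n-v_n-\delta\|+\|Lp_n-y_n-e\|=O(n^{-1/2}),
$$

*and $f(p_n)+G(y_n)+\langle C\bar x\mid p_n-\bar x\rangle\to F(\bar x)$ for every $\bar x\in\mathcal P$.*

The proof borrows four ideas: the shift by the minimal displacement [9, 12], testing against approximate multipliers [13], the monotonicity of the residual (see [17]), and the comparison of inexact with exact orbits [18]. The new ingredient is Step 3 in the proof of Proposition 3.1.

On $\mathcal H\oplus\mathcal G$, define

$$
\mathbf A(x,v)=(\partial f(x)+L^*v)\times(\partial g^*(v)-Lx),\qquad\mathbf Q(x,v)=(Cx,Sv),
$$

and set $\boldsymbol\delta=(0,\delta)$ and $\mathbf e=(-L^*\delta,e)$. The operator $\mathbf A$ is maximally monotone. The sequence $(\mathbf M_n)$ is bounded, $\mathbf M_n\succcurlyeq(\varepsilon/2)\mathrm{Id}$, and $\eta_n=\|\mathbf M_{n+1}-\mathbf M_n\|$ is summable. Thus $(\mathbf M_n+\mathbf A)^{-1}$ is everywhere defined and $(2/\varepsilon)$-Lipschitz. Set

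$$
\mathbf J_n\mathbf x=(\mathbf M_n+\mathbf A)^{-1}\big(\mathbf M_n(\mathbf x+\boldsymbol\delta)-\mathbf e-\mathbf Q\mathbf x\big),\qquad\mathbf T_n=\mathrm{Id}+\lambda_n(\mathbf J_n-\mathrm{Id}).
$$

An *orbit* is a sequence $(\mathbf x_n)_{n\ge N}$ such that $\mathbf x_{n+1}=\mathbf T_n\mathbf x_n$. Cocoercivity gives, for all $\mathbf x,\mathbf x',\mathbf h$,

$$
\langle\mathbf x-\mathbf x'+\mathbf h\mid\mathbf Q\mathbf x-\mathbf Q\mathbf x'\rangle\ge\big\|\mathbf Q\mathbf x-\mathbf Q\mathbf x'+\tfrac12\Theta\mathbf h\big\|_{\Theta^{-1}}^2-\tfrac14\|\mathbf h\|_\Theta^2.\tag{5}
$$

**Proposition 3.1** *Suppose that $\operatorname{dom}f$ is bounded, and let $\mathbf x_n=(x_n,v_n)$ be an orbit. Set*

$$
(p_n,q_n)=\mathbf J_n\mathbf x_n,\qquad\boldsymbol\xi_n=(\xi_n,\zeta_n)=(p_n-x_n,\ q_n-v_n-\delta),\qquad\boldsymbol\theta_n=(\omega_n,\theta_n)=\mathbf M_n\boldsymbol\xi_n,
$$

*as well as $y_n=Lp_n-e-\theta_n$ and $w_n=v_n-t_n\delta$. Then the following hold.*

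(a) *$\|\boldsymbol\xi_n\|=O(n^{-1/2})$ and $\|w_n\|=o(\sqrt n)$.*

(b) *For every $\bar x\in\mathcal P$, $Cx_n\to C\bar x$ and $f(p_n)+G(y_n)+\langle C\bar x\mid p_n-\bar x\rangle\to F(\bar x)$.*

(c) *$(x_n)$ is bounded, and its weak sequential cluster points lie in $\mathcal P$.*

(d) *For all $x',x''\in\mathcal P$, the sequence $\langle v_n\mid L(x'-x'')\rangle$ converges.*

*Proof.* Below, $n$ is large, and $K$ denotes positive constants independent of $n$ and $\tau$. Since $p_n\in\operatorname{dom}f$ and $|1-\lambda_n|\le1-\varepsilon$, the sequences $(p_n)$, $(x_n)$ and $(Cx_n)$ are bounded. By the definition of $\mathbf J_n$,

$$
-\boldsymbol\theta_n-\mathbf e-\mathbf Q\mathbf x_n\in\mathbf A(p_n,q_n).\tag{6}
$$

With $p_n^*=-U_n^{-1}\xi_n-Cx_n-L^*v_n$ and $u_n=y_n-Sv_n$, this gives

$$
p_n^*\in\partial f(p_n),\qquad q_n\in\partial g(u_n),\qquad v_n\in\partial\ell(Sv_n).\tag{7}
$$

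In particular $e+\theta_n=Lp_n-y_n\in D$, so $\pi_n:=\langle\delta\mid\theta_n\rangle\ge0$ by Lemma 2.1(a). Set

$$
\rho_n^2=\|\boldsymbol\xi_n\|_{\mathbf M_n}^2+2\pi_n,\qquad\mathbf h_n=\boldsymbol\xi_{n+1}-\boldsymbol\xi_n,\qquad\sigma_n=\|\mathbf h_n\|+\|\mathbf Q\mathbf x_{n+1}-\mathbf Q\mathbf x_n\|.
$$

Note that $\|\boldsymbol\xi_n\|+\|\boldsymbol\theta_n\|\le K\rho_n$.

*Step 1: the residual controls its own later variation.* By (6) and the monotonicity of $\mathbf A$,

$$
\langle\mathbf x_{n+1}-\mathbf x_n+\mathbf h_n\mid\boldsymbol\theta_{n+1}-\boldsymbol\theta_n+\mathbf Q\mathbf x_{n+1}-\mathbf Q\mathbf x_n\rangle\le0.\tag{8}
$$

We have $\mathbf x_{n+1}-\mathbf x_n=\lambda_n(\boldsymbol\delta+\boldsymbol\xi_n)$, $\langle\boldsymbol\delta\mid\boldsymbol\theta_n\rangle=\pi_n$, and

$$
\boldsymbol\theta_{n+1}-\boldsymbol\theta_n=\mathbf M_n\mathbf h_n+(\mathbf M_{n+1}-\mathbf M_n)\boldsymbol\xi_{n+1}.
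$$

Expanding $\|\boldsymbol\xi_n+\mathbf h_n\|^2_{\mathbf M_n}$ therefore yields

$$
\langle\mathbf x_{n+1}-\mathbf x_n+\mathbf h_n\mid\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\rangle\ge\tfrac{\lambda_n}2(\rho_{n+1}^2-\rho_n^2)+\big(1-\tfrac{\lambda_n}2\big)\|\mathbf h_n\|^2_{\mathbf M_n}-K\eta_n(\rho_n^2+\rho_{n+1}^2).
$$

Insert this and (5) into (8), and use condition (b) and $\eta_n\to0$. We obtain

$$
\rho_{n+1}^2+K^{-1}\sigma_n^2\le(1+K\eta_n)\rho_n^2 .
$$

Since $(\eta_n)$ is summable,

$$
\sup_{j\ge n}\rho_j\le K\rho_n\qquad\text{and}\qquad\sum_{j\ge n}\sigma_j^2\le K\rho_n^2.\tag{9}
$$

In particular, $(\rho_n)$ is bounded and $\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|\le K(\sigma_n+\eta_n)$.

*Step 2: growth of the dual variable.* Fix $\bar x\in\mathcal P$, which exists by Lemma 2.1(b). Write $L\bar x-e=\bar u+\bar u'$ with $G(L\bar x-e)=g(\bar u)+\ell(\bar u')$. Set

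$$
\Phi_n=f(p_n)+g(u_n)+\ell(Sv_n),\qquad\Xi_n=\Phi_n-F(\bar x)+\langle C\bar x\mid p_n-\bar x\rangle,
$$

and $\beta_n(\bar x)=f(\bar x)-f(p_n)-\langle p_n^*\mid\bar x-p_n\rangle\ge0$. Test (7) at $(\bar x,\bar u,\bar u')$ and use the strong convexity of $\ell$:

$$
\begin{aligned}
&\Phi_n-F(\bar x)+\beta_n(\bar x)+\tfrac{\mu_0}2\|Sv_n-\bar u'\|^2\\
&\qquad\le-\langle v_n\mid\theta_n\rangle-\langle U_n^{-1}\xi_n+Cx_n\mid p_n-\bar x\rangle+\langle\delta+\zeta_n\mid u_n-\bar u\rangle.
\end{aligned}
$$

Since $u_n+\bar u'\in\operatorname{dom}G$, Lemma 2.1(a) gives $\langle\delta\mid u_n-\bar u\rangle\le0$. Next, $\|u_n-\bar u\|\le K+\|Sv_n-\bar u'\|$, so

$$
\langle\zeta_n\mid u_n-\bar u\rangle\le\tfrac{\mu_0}2\|Sv_n-\bar u'\|^2+K\rho_n .
$$

Finally, $\langle Cx_n-C\bar x\mid p_n-\bar x\rangle\ge\nu_0\|Cx_n-C\bar x\|^2-K\rho_n$. Altogether,

$$
\Xi_n+\langle v_n\mid\theta_n\rangle+\beta_n(\bar x)+\nu_0\|Cx_n-C\bar x\|^2\le K\rho_n.\tag{10}
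$$

In the other direction, Lemma 2.1(d) gives, for every $\tau>0$,

$$
\Xi_n\ge f(p_n)+G(y_n)-F(\bar x)+\langle C\bar x\mid p_n-\bar x\rangle\ge-\tau-\langle v^\tau\mid\theta_n\rangle.\tag{11}
$$

Moreover,

$$
\langle v_n\mid\theta_n\rangle=\langle w_n\mid\theta_n\rangle+t_n\pi_n\ge\langle w_n\mid\theta_n\rangle.\tag{12}
$$

By (10)–(12), $\langle w_n-v^\tau\mid\theta_n\rangle\le\tau+K\rho_n$.

Set $E_n=\|(x_n-\bar x,w_n-v^\tau)\|^2_{\mathbf M_n}$. Since $(x_{n+1},w_{n+1})=(x_n,w_n)+\lambda_n\boldsymbol\xi_n$ and $(x_n)$ is bounded,

$$
E_{n+1}\le(1+K\eta_n)(E_n+4\tau+K\rho_n).
$$

Lemma 2.2 now yields

$$
\limsup_n\frac{\|w_n\|^2}n\le K\Big(\tau+\limsup_n\rho_n\Big)\qquad\text{for every }\tau>0.\tag{13}
$$

In particular, $\|w_n\|=O(\sqrt n)$.

*Step 3: decay of the residual.* Consider the Lagrangian value $\Lambda_n=\Phi_n+\langle v_n\mid\theta_n\rangle$. By (10)–(13) with $\tau=1$,

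$$
-K(1+\sqrt n\,\rho_n)\le\Lambda_n\le K.\tag{14}
$$

Test (7) at $(p_{n+1},u_{n+1},Sv_{n+1})$. Since $\theta_n=Lp_n-u_n-Sv_n-e$, we obtain

$$
\Lambda_{n+1}-\Lambda_n\ge\langle v_{n+1}-v_n\mid\theta_{n+1}\rangle-\langle U_n^{-1}\xi_n+Cx_n\mid p_{n+1}-p_n\rangle+\langle\delta+\zeta_n\mid u_{n+1}-u_n\rangle.
$$

The left factors of these three scalar products are bounded. Up to $O(\sigma_n+\eta_n)$, the right factors equal $\theta_n$, $x_{n+1}-x_n$ and $L(x_{n+1}-x_n)$, respectively. Recall that $\omega_n=U_n^{-1}\xi_n-L^*\zeta_n$, and note that

$$
\langle v_{n+1}-v_n\mid\theta_n\rangle=\lambda_n\big(\pi_n+\|\boldsymbol\xi_n\|_{\mathbf M_n}^2\big)-\langle x_{n+1}-x_n\mid\omega_n\rangle.
$$

Hence, with $\phi_n=2\omega_n+Cx_n-L^*\delta$,

$$
\Lambda_{n+1}-\Lambda_n\ge\tfrac\varepsilon2\rho_n^2-\langle x_{n+1}-x_n\mid\phi_n\rangle-K(\sigma_n+\eta_n).\tag{15}
$$

The sequences $(x_n)$ and $(\phi_n)$ are bounded, and $\|\phi_{n+1}-\phi_n\|\le K(\sigma_n+\eta_n)$. Summation by parts gives

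$$
\Big|\sum_{j=n}^{2n-1}\langle x_{j+1}-x_j\mid\phi_j\rangle\Big|\le K\Big(1+\sum_{j=n}^{2n-1}\sigma_j\Big).
$$

By (9) and the Cauchy–Schwarz inequality, $\sum_{j=n}^{2n-1}\sigma_j\le K\sqrt n\,\rho_n$. Summing (15) and using (9) and (14), we arrive at

$$
n\rho_{2n}^2\le K\sum_{j=n}^{2n-1}\rho_j^2\le K(1+\sqrt n\,\rho_n).
$$

Thus $\chi_j=2^{j/2}\rho_{2^j}$ satisfies $\chi_{j+1}^2\le K(1+\chi_j)$ for large $j$, and is therefore bounded. By (9), $\rho_n=O(n^{-1/2})$. Letting $\tau\downarrow0$ in (13) completes the proof of (a).

*Step 4: conclusion.* By (a), $\langle w_n\mid\theta_n\rangle\to0$. Hence (10) and (12) give

$$
\limsup_n\big(\Xi_n+\beta_n(\bar x)+\nu_0\|Cx_n-C\bar x\|^2\big)\le0.
$$

Since $\theta_n\to0$ and $\tau$ is arbitrary, the middle term of (11) has a nonnegative lower limit. This proves (b), and also that $\beta_n(\bar x)\to0$.

Let $x_{n_j}\rightharpoonup x$. Then $p_{n_j}\rightharpoonup x$ and $y_{n_j}\rightharpoonup Lx-e$. By (b) and weak lower semicontinuity, $x$ minimizes $F+\langle C\bar x\mid\cdot\rangle$. The graph of the maximally monotone operator $C$ is sequentially weak–strong closed, so $Cx=C\bar x$. Hence $x\in\mathcal P$, which proves (c).

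Finally, for $x',x''\in\mathcal P$,

$$
f(x')-f(x'')-\langle p_n^*\mid x'-x''\rangle=\beta_n(x')-\beta_n(x'')\to0 .
$$

Since $p_n^*+L^*v_n\to-C\bar x$, (d) follows. $\square$

**Lemma 3.1** *The following hold.*

(a) *For any two orbits $(\mathbf x'_n)$ and $(\mathbf x''_n)$, the sequence $\|\mathbf x'_n-\mathbf x''_n\|_{\mathbf M_n}$ converges.*

(b) *Let $\mathbf x_n=(x_n,v_n)$ be generated by Algorithm 3.1, and let $(\mathbf x^N_n)_{n\ge N}$ be the orbit with $\mathbf x^N_N=\mathbf x_N$. Suppose that some orbit $\mathbf x_n'=(x_n',v_n')$ satisfies $x'_n=O(1)$ and $v_n'-t_n\delta=O(\sqrt n)$. Then $(x_n)$ is bounded and*

$$
\epsilon_N:=\sup_{n\ge N}\|\mathbf x_n-\mathbf x_n^N\|\to0.
$$

*The same holds for the orbits of $f^R$ if $p_n-a_n\in\mathbb B_R$ for all $n$.*

*Proof.* (a): Given $\mathbf x$ and $\mathbf x'$, set $\mathbf h=(\mathbf J_n\mathbf x-\mathbf x)-(\mathbf J_n\mathbf x'-\mathbf x')$. The monotonicity of $\mathbf A$ and (5) give

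$$
\langle\mathbf x-\mathbf x'\mid\mathbf M_n\mathbf h\rangle\le\tfrac14\|\mathbf h\|^2_\Theta-\|\mathbf h\|^2_{\mathbf M_n}.
$$

By condition (b), $\|\mathbf x-\mathbf x'+\lambda_n\mathbf h\|_{\mathbf M_n}\le\|\mathbf x-\mathbf x'\|_{\mathbf M_n}$. Therefore

$$
\|\mathbf T_n\mathbf x-\mathbf T_n\mathbf x'\|_{\mathbf M_{n+1}}\le(1+\eta_n/\varepsilon)\|\mathbf x-\mathbf x'\|_{\mathbf M_n},\tag{16}
$$

and Lemma 2.2 applies.

(b): Set $\mathbf y_n=(p_n-a_n,q_n-b_n)$. Writing out the resolvents in (4) gives

$$
\mathbf M_n(\mathbf x_n+\boldsymbol\delta-\mathbf y_n)-\mathbf e-\mathbf Q\mathbf x_n-\mathbf c_n\in\mathbf A\mathbf y_n,\tag{17}
$$

where

$$
\mathbf c_n=\big(C^{(n)}x_n-Cx_n+c_n,\ \ S^{(n)}v_n-Sv_n+d_n-2La_n+V_n^{-1}(V-V_n)e\big).
$$

Hence $\|\mathbf x_{n+1}-\mathbf T_n\mathbf x_n\|\le(4/\varepsilon)\|\mathbf c_n\|+2\|(a_n,b_n)\|$.

We have $\|v_n'\|=O(\sqrt n+n\|e\|)$. By conditions (a), (c) and (d), there is thus a summable sequence $(\gamma_n)$ such that

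$$
\|\mathbf x_{n+1}-\mathbf T_n\mathbf x_n\|\le\gamma_n(1+\|\mathbf x_n-\mathbf x_n'\|).
$$

By (16) and Lemma 2.2, $(\mathbf x_n-\mathbf x'_n)$ is bounded, so the left-hand side is summable. A second application gives $\epsilon_N\le K\sum_{n\ge N}\|\mathbf x_{n+1}-\mathbf T_n\mathbf x_n\|\to0$. If $p_n-a_n\in\mathbb B_R$, then (17) also holds with $f^R$ in place of $f$, and the proof is unchanged. $\square$

*Proof of Theorem 3.1.* (i): Since $\lambda_n\ge\varepsilon$, the sequence $(p_n-a_n)$ is bounded. Choose $R$ such that $\mathbb B_{R-1}$ meets $\operatorname{dom}F$ and contains all $x_n$ and $p_n-a_n$. By Proposition 3.1, Lemma 3.1(b) applies to $f^R$.

Let $x_{n_j}\rightharpoonup x$. For each $N$, the sequence $(x^N_{n_j})_j$ has a weak cluster point. This point lies in $\mathcal P^R$ and within $\epsilon_N$ of $x$. As $\mathcal P^R$ is closed, $x\in\mathcal P^R\cap\mathbb B_R\subset\mathcal P$.

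Likewise, $\limsup_n\|Cx_n-Cx\|\le\epsilon_N/\nu_0$ for every $N$. Thus $Cx_n$ converges to the common value of $C$ on $\mathcal P$. The estimate on $v_n$ follows from that on $v_n^N$.

(iv): By (17), an error-free sequence is an orbit of $f^R$ for every large $R$. Take $R>\|\bar x\|$ and apply Proposition 3.1. The two definitions of $y_n$ agree because $V_n^{-1}\delta=e$.

(ii): In each case, it suffices to exhibit an orbit of $f$ as in Lemma 3.1(b).

In case 1, choose $\mathbb B_R\supset\mathcal P$. The convex set $\mathcal P^R$ meets $\mathbb B_R$ exactly in the nonempty closed set $\mathcal P$, so $\mathcal P^R=\mathcal P$. By Proposition 3.1(a) and (c), every orbit of $f^R$ has $p_n\in\mathbb B_R$ for large $n$. Its tail is then the required orbit of $f$.

In case 2, choose $\mathbb B_R\supset W$. Then $\bar x\in\mathcal P^R$. By Proposition 3.1(a) and (b), every orbit of $f^R$ has $p_n\in W$ for large $n$, and we conclude in the same way. The set $W$ is clearly bounded if $\|Cx\|\to+\infty$. It is also bounded if $f$ is supercoercive, because $G$ has a continuous affine minorant.

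In case 3, let $(\bar x,\bar v)\in\Omega_e$ and $x\in\mathcal P$. By Lemma 2.1(c),

$$
-\mathbf e-\mathbf Q(x,\bar v+t\delta)\in\mathbf A\big(x,\bar v+(t+1)\delta\big)\qquad(t\ge0).
$$

Thus $(x,\bar v+t_n\delta)$ is an orbit.

(iii): If $\mathcal P$ is a singleton, weak convergence follows from (i). Suppose now that $(\bar x,\bar v)\in\Omega_e$, and let $(x'_n,v'_n)$ be any orbit of $f$. By Lemma 3.1(a), $x_n'$ and $w_n'=v_n'-t_n\delta$ are bounded. The orbit is therefore also an orbit of $f^R$ for large $R$, and Proposition 3.1 applies to it.

Let $x'$ and $x''$ be weak cluster points of $(x_n')$. They lie in $\mathcal P$, so $(x',\bar v+t_n\delta)$ and $(x'',\bar v+t_n\delta)$ are orbits. Apply Lemma 3.1(a) to each and subtract the squared distances. With $U=\lim U_n$, we find that

$$
\langle U^{-1}x_n'\mid x'-x''\rangle-\langle w_n'\mid L(x'-x'')\rangle
$$

converges. The second term converges by Proposition 3.1(d), since $\langle\delta\mid L(x'-x'')\rangle=0$ by Lemma 2.1(a). Hence the first term converges too. Its limits along the two subsequences give $\|x'-x''\|^2_{U^{-1}}=0$.

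The primal part of every orbit thus converges weakly. By Lemma 3.1(b), any two weak cluster points of $(x_n)$ are within $2\epsilon_N$ of each other for every $N$. So $(x_n)$ converges weakly, and its limit lies in $\mathcal P$ by (i).

The assertions on strong convergence follow from the strong convergence of $(Cx_n)$ in (i). $\square$

## 4 Application to Minimization Problems

The next result removes the qualification assumption [1, (62)] from the primal part of [1, Corollary 5.1].

**Corollary 4.1** *Let $\varphi\colon\mathcal H\to\mathbb R$ be convex with a $\nu_0^{-1}$-Lipschitz gradient, and let each $\ell_k\in\Gamma_0(\mathcal G_k)$ be $\mu_0$-strongly convex. In Problem 2.1 and Algorithm 3.1, take $C=\nabla\varphi$ and $\psi(v)=\sum_k\ell_k^*(v_k)$. Then $\mathcal P$ is the solution set of*

$$
\underset{x\in\mathcal H}{\text{minimize}}\ \ \sum_i\big(f_i(x_i)-\langle x_i\mid z_i\rangle\big)+\sum_k(\ell_k\,\square\,g_k)\Big(\sum_iL_{k,i}x_i-r_k-e_k\Big)+\varphi(x),\tag{18}
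$$

*where $e=0$ if the unshifted problem is feasible. Moreover, the following hold.*

(a) *If $\mathcal H$ is finite-dimensional and $\mathcal P$ is nonempty and bounded, then $d_{\mathcal P}(x_n)\to0$.*

(b) *If $\varphi$ is strongly convex, then $(x_n)$ converges strongly to the unique solution of (18).*

(c) *If the iteration is error-free and $(x_n)$ is bounded, then $f(p_n)+G(y_n)+\varphi(p_n)$ converges to the optimal value of (18), and $\|Lp_n-y_n-e\|=O(n^{-1/2})$.*

*Proof.* The objective is $F+\varphi$, and $\partial(F+\varphi)=\partial F+C$.

(a): Combine Theorem 3.1(i) and (ii).

(b): The operator $C+\partial F$ is strongly and maximally monotone, so it has exactly one zero. Moreover, $C$ is demiregular and $\|Cx\|\to+\infty$ as $\|x\|\to+\infty$. Apply Theorem 3.1(ii) and (iii).

(c): Apply Theorem 3.1(iv) and note that

$$
0\le\varphi(p_n)-\varphi(\bar x)-\langle C\bar x\mid p_n-\bar x\rangle\le\langle Cp_n-C\bar x\mid p_n-\bar x\rangle\to0.\qquad\square
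$$

**Example 4.1** Take $g_k=\ell_k=\iota_{\{0\}}$. Assumption (2) then says that $\|Lx-r\|_V$ attains its infimum on $\operatorname{dom}f$, and (18) minimizes $f+\varphi$ among the points where it does. This is the type of bilevel problem studied through averaged iterates in [14]. Corollary 4.1 applies to the iterates themselves.

## 5 Limits of the Convergence Result

In both examples $m=s=1$, $z_1=r_1=0$, $C=0$, $\psi=0$, $g=\iota_{\{0\}}$, $U_n=\mathrm{Id}$ and $\lambda_n=1$, and the iteration is error-free. The constants $\nu_0$ and $\mu_0$ can be taken arbitrarily large. The first example shows that, without uniqueness or a multiplier, Theorem 3.1(i) cannot be improved to convergence.

**Example 5.1** Let $H\subset\mathbb R^3$ be the convex hull of the compact set formed by $(\pm1,0,0)$ and the points $P_i=((-1)^i,64^{-i},-8^{-i})$, $i\in\mathbb N$. Set

$$
f(\alpha,\beta)=\min\{h:(\alpha,\beta,h)\in H\},\qquad L(\alpha,\beta)=\beta,\qquad V_n=\tfrac12 .
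$$

Then $f\in\Gamma_0(\mathbb R^2)$, $\operatorname{dom}f\subset[-1,1]\times[0,1]$, $e=0$ and $\mathcal P=[-1,1]\times\{0\}$. We show that $x_n=(\alpha_n,\beta_n)$ does not converge, whatever the starting point.

For each $v$, the function $f+vL$ vanishes on $\mathcal P$ and takes negative values. Hence $\Omega=\varnothing$. Since $v_{n+1}=v_n+\beta_{n+1}-\beta_n/2$, the sequence $v_n-\beta_n/2$ is nondecreasing. If it were bounded, $(x_n,v_n)$ would have a cluster point, which would lie in $\Omega$ by (6) and Theorem 3.1(iv). Thus $v_n\to+\infty$.

Fix $j$ and $v\in[8^j/4,8^j/2]$, and set $l(\alpha,\beta,h)=h+v\beta$. Let $P$ be a generator of $H$ other than $P_j$, and write its second coordinate as $\beta_P=64^{-j}\varsigma^2$ with $\varsigma\ge0$. Then $\varsigma\le1/8$ or $\varsigma\ge8$, so

$$
l(P)-l(P_j)\ge8^{-j}\big(\tfrac14\varsigma^2-\varsigma+\tfrac12\big)\ge8^{j-1}\max\{64^{-j},\beta_P\}.
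$$

If $(\alpha,\beta,h)\in H$ and $(-1)^j\alpha\le1/2$, then $P_j$ has weight at most $3/4$ in any convex representation of this point. Consequently,

$$
f(\alpha,\beta)+v\beta-l(P_j)\ge8^j\beta/32\qquad\text{whenever }(-1)^j\alpha\le\tfrac12.\tag{19}
$$

For large $j$, the sequence $(v_n)$ crosses $[8^j/4,8^j/2]$ by increments of at most $\beta_{n+1}\le1$. So there are indices $1\le n_1<n_2$ such that $v_n$ lies in this interval for $n_1\le n<n_2$, and $\sum_{n=n_1}^{n_2-1}\beta_{n+1}\ge8^j/4-1$. With $X=((-1)^j,64^{-j})$, the proximal step gives

$$
f(x_{n+1})+v_n\beta_{n+1}-\big(v_n64^{-j}-8^{-j}\big)\le\tfrac12\|x_n-X\|^2-\tfrac12\|x_{n+1}-X\|^2 .
$$

If $(-1)^j\alpha_{n+1}\le1/2$ for all these $n$, then summing and using (19) gives $8^j(8^j/4-1)/32\le5/2$, which is false. Hence $\limsup\alpha_n\ge1/2$ and $\liminf\alpha_n\le-1/2$.

The second example shows that case 1 of Theorem 3.1(ii) does not extend to infinite dimension.

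**Example 5.2** Let $\mathcal H=\mathcal G=\ell^2(\mathbb N\setminus\{0\})$, $L=\operatorname{diag}(4^{-j})$, $V_n=\mathrm{Id}$, and $f=\langle c\mid\cdot\rangle$ with $c=(2^{-j})_j$. Then $e=0$, $\mathcal P=\{0\}$ and $x_{n+1}-x_n=-(c+Lv_n)$. If $(x_n)$ were bounded, Theorem 3.1(i) and (iv) would give $(1+\|v_n\|)\|c+Lv_n\|\to0$.

For any $v$, choose $j$ with $2^{j-2}\le1+\|v\|\le2^{j-1}$. The $j$th coordinate of $c+Lv$ is at least $2^{-j-1}$, so $(1+\|v\|)\|c+Lv\|\ge1/8$. Hence $(x_n)$ is unbounded.

## 6 Conclusions

For the variational systems of Problem 2.1, under the conditions of Algorithm 3.1, bounded primal iterates approach the primal solutions without any primal–dual solution being available. The proof uses the subdifferential structure to form the Lagrangian values, and the bounded variation of the metrics to obtain (9). It does not cover general maximally monotone $A_i$ and $B_k$, or increasing metrics of unbounded variation. Whether the assumption $\Omega\ne\varnothing$ of [1] can be removed in those cases is left open.

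## References

1. Vũ, B.C.: A splitting algorithm for coupled system of primal-dual monotone inclusions. Preprint hal-00826597v2 (2014)
2. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision **40**, 120–145 (2011)
3. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
4. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
5. Combettes, P.L., Vũ, B.C.: Variable metric forward-backward splitting with applications to monotone inclusions in duality. Optimization **63**, 1289–1318 (2014)
6. Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms. arXiv:2201.00139 (2022)
7. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
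8. Suzuki, Y., Ono, S.: Learning variable metrics for convergent proximal splitting algorithms. arXiv:2610.22204 (2026)
9. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Israel J. Math. **9**, 235–240 (1971)
10. Applegate, D., Díaz, M., Lu, H., Lubin, M.: Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. SIAM J. Optim. **34** (2024)
11. Jiang, T., Moursi, W.M., Vavasis, S.A.: Range of the displacement operator of PDHG with applications to quadratic and conic programming. Preprint (2023)
12. Bauschke, H.H., Moursi, W.M.: On the Douglas–Rachford algorithm for solving possibly inconsistent optimization problems. Math. Oper. Res. **49** (2024)
13. Ryu, E.K., Liu, Y., Yin, W.: Douglas–Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. **74**, 747–778 (2019)
14. Malitsky, Y.: The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602 (2017)
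15. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
17. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering. Springer (2016)
18. Lemaire, B.: Stability of the iteration method for non expansive mappings. Serdica Math. J. **22**, 331–340 (1996)
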